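\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[shortlabels]{enumitem}
\usepackage[mathscr]{euscript}
\usepackage[margin=1.05in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\bx}{\bar{x}}
\newcommand{\bu}{\bar{u}}
\newcommand{\bxi}{\bar{\xi}}
\newcommand{\nn}{\mathsf{n}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\tran}{^{\mathsf{T}}}
\newcommand{\inte}{\operatorname{int}}
\def\<{\langle}
\def\>{\rangle}

\begin{document}

\title[Sobolev regularity up to jumps for sweeping problems]{Optimal controls of strongly convex sweeping problems: Sobolev regularity up to jumps}
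\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent{\bf Abstract.}
We study a control-affine sweeping process over a fixed compact set with finitely many transversal $\mathsf{C}^{1,1}$ faces. The control set is compact and convex, the running cost is strongly convex in the control, and the final state is free or its constraint is exactly penalizable. If the data and the control gradient of the running cost are Lipschitz, then every optimal control is a $\W^{1,2}$-function plus a summable series of jumps. No controllability is needed, and the exponent $2$ is sharp. At smooth boundary points and at nonobtuse corners, the control jumps exactly when the state leaves a face with positive normal speed. Under an inward pointing condition, the problem over $\W^{1,2}$-controls with free final state is solvable for all time intervals, initial sets and Lipschitz endpoint costs if and only if the normal cone never acts on an optimal trajectory. For a smooth set, we characterize this solvability pointwise without the inward pointing condition.

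\noindent{\bf Keywords.} Controlled sweeping process; Regularity of optimal controls; Existence of optimal solutions; Exponential penalization; Jump conditions.\par}

\section{Introduction}

The {\it sweeping process}, which originates in the work of Moreau on elastoplasticity \cite{moreau}, describes a point kept inside a closed set by a reaction normal to that set. Its controlled versions are used in hysteresis, crowd motion and robotics. Necessary optimality conditions have been obtained for them by several methods, notably discrete approximation and penalization, see \cite{BBR,BK,CM,CZ,pinho,HP} and the references therein.

Part of this theory takes the controls in $\W^{1,2}$. This is the case in \cite{CM,NZ1} for autonomous perturbations, and in the paper \cite{NZ2} of Nour and Zeidan for nonautonomous ones. The justification offered in \cite{NZ2} is that the optimal controls found in applications have this regularity. However, the existence result \cite[Theorem 2.1]{NZ2} requires a minimizing sequence whose controls have derivatives bounded in $L^2$, and no condition on the data is given that provides one. Two questions thus remain. How regular are the optimal controls of a sweeping process? For which data does the problem posed in $\W^{1,2}$ have a solution?

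For classical state constraints and strongly convex costs, the first question has been studied since the work of Hager \cite{hager}, see \cite{bonnans,frankowska,GV,SV}, and see \cite{CMV} for an $H^1$ result in elliptic control. The Lipschitz regularity theorems of that theory use the sign of the measure multipliers and a nondegenerate action of the control on the constraints. For a sweeping process the measures are {\it signed}, and the reaction is an additional unknown. In the strongly convex case, the maximum principles of \cite{BBR,CZ} imply that a normal optimal control has bounded variation, and we know of no finer general result. Mitake and Ni \cite{MN} have observed, for the reflected problems associated with Neumann boundary conditions, that minimizers need not be $\mathsf{C}^1$ and that the state-constraint theory does not carry over.

We address both questions for control-affine dynamics, a compact convex control set, a running cost strongly convex in the control, and a fixed compact sweeping set with transversal $\mathsf{C}^{1,1}$ faces. A final state constraint is allowed if it is exactly penalizable. For Lipschitz data, in the sense of (H2) below, the results are the following.
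\begin{itemize}
\item Every optimal control is a $\W^{1,2}$-function plus a summable series of jumps, with a priori bounds on both parts. In particular, its derivative has no Cantor part. If the time dependence of the data is only $\W^{1,r}$, the exponent becomes $2r/(r+1)$. These exponents are sharp (Theorem \ref{reg} and Example \ref{exsharp}).
\item At a smooth boundary point or a nonobtuse corner, the control jumps if and only if the state leaves a face with positive normal speed. At a smooth point, the jump ends a sliding arc with positive reaction and obeys a reflection law (Theorem \ref{jumps}).
\item If the set is smooth, or if an inward pointing condition holds, a pointwise criterion decides whether the $\W^{1,2}$ problem with free final state is solvable for all time intervals, initial sets and endpoint costs. Under the inward pointing condition, this happens exactly when the reaction vanishes along all optimal trajectories (Theorem \ref{crit}).
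\end{itemize}
So, in this class, the exponent used in \cite{CM,NZ1,NZ2} is the correct one for the continuous part of the control. But if the boundary lowers the cost of some motion at a point from which it can also be left, then for some endpoint data no optimal control is continuous.

The main step compares two instants at which the same faces are active and the same faces carry a reaction. Between such instants, the increments of the adjoint vector and of the perturbation are orthogonal to leading order, whatever the signs of the multipliers. The jumps are then located by a direct variation.

Section \ref{main} contains the problem, the hypotheses and the statements. The proofs occupy Section \ref{proofs}. Section \ref{examples} gives four examples showing the limits of the results.

\section{Main results}\label{main}

\subsection{Basic notations}
\begin{itemize}
\item The Euclidean norm, inner product and closed unit ball are $\|\cdot\|$, $\<\cdot,\cdot\>$ and $\bar B$. The distance from $x$ to a set $A$ is $d(x,A)$, and $N_A(x)$ is the Clarke normal cone.
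\item For a closed convex cone $Q$, the polar cone is $Q^\circ$ and the projection onto $Q$ is $\Pi_Q$. We recall that $y=\Pi_Qz$ if and only if $y\in Q$, $z-y\in Q^\circ$ and $\<y,z-y\>=0$.
\item The one-sided limits of a function $h$ at $\tau$ are $h(\tau-)$ and $h(\tau+)$, and its right derivative is $D^+h(\tau)$. The total variation measure of a signed measure $\nu$ is $|\nu|$.
\end{itemize}

\subsection{Statement of the problem $(P)$ and hypotheses}
Let $T=[t_0,t_1]\subset[0,1]$ with $t_0<t_1$, and let $\mathscr{U}$ be the set of measurable functions $u\colon T\to U$. We study the problem
$$\begin{array}{l}
(P)\colon\ \text{Minimize}\ \ \J(x,u):=g(x(t_0),x(t_1))+\displaystyle\int_T L(t,x(t),u(t))\,dt\\[8pt]
\hspace{1cm}\text{over}\ (x,u)\in \W^{1,1}(T;\R^n)\times\mathscr{U}\ \text{such that}\ x(t_1)\in C_1\ \text{and}\\[4pt]
\hspace{1cm}(D)\ \left[\begin{array}{l}\dot x(t)\in f(t,x(t),u(t))-N_C(x(t)),\ \ t\in T\ \text{a.e.},\\ x(t_0)\in C_0,\end{array}\right.
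\end{array}$$
where $C:=\{x\in\R^n:\psi_i(x)\le0,\ i=1,\dots,N\}$. For $x\in C$ we set $I(x):=\{i:\psi_i(x)=0\}$. In the following hypotheses, $\Omega$ is an open ball containing $C$, and $f$ and $L$ are defined on $[0,1]\times\Omega\times U$.
\begin{enumerate}[label=\textbf{H\arabic*}:]
\item The set $U\subset\R^m$ is nonempty, compact and convex, and $f(t,x,u)=a(t,x)+G(t,x)u$ with $a$ and $G$ continuous. For some $c>0$, all the functions $L(t,x,\cdot)-\frac c2\|\cdot\|^2$ are convex.
\item There exist $M>0$, $r\in[1,\infty]$ and $k\in L^r([0,1])$ with $k\ge1$ such that $F:=(f,L)$ satisfies $\|F\|\le M$ and
\begin{align*}
\|F(t,x,u)-F(s,y,u')\|&\le M(\varDelta+\|u-u'\|),\\
\|F(t,x,u)-F(t,x,u')-F(s,y,u)+F(s,y,u')\|&\le M\varDelta\,\|u-u'\|,
\end{align*}
where $\varDelta:=|\kappa(t)-\kappa(s)|+\|x-y\|$ and $\kappa(t):=\int_0^tk$.
\item The functions $\psi_i\colon\R^n\to\R$ are locally $\mathsf{C}^{1,1}$, the set $C$ is nonempty and compact, and for each $x\in C$ the vectors $\nabla\psi_i(x)$, $i\in I(x)$, are linearly independent.
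\item The sets $C_0\subset C$ and $C_1\subset\R^n$ are nonempty and closed, and $g$ is $M_g$-Lipschitz on $\Omega\times\Omega$.
\end{enumerate}
If $a$, $G$, $L$ and $\nabla_uL$ are Lipschitz, then (H2) holds with $k\equiv1$ and $r=\infty$. We put
$$q:=\frac{2r}{r+1}\ \text{ if } r<\infty,\qquad q:=2\ \text{ if } r=\infty.$$
A quadruple $(T,C_0,C_1,g)$ satisfying (H4) is called {\it endpoint data}.

An admissible pair $(\bx,\bu)$ is a {\it calm local minimizer} if there exist $\delta>0$ and $\Lambda\ge0$ such that
\begin{equation}\label{calm}
\J(\bx,\bu)\le\J(x,u)+\Lambda\,d(x(t_1),C_1)
\end{equation}
for every solution $(x,u)$ of $(D)$ with $\|x-\bx\|_\infty\le\delta$. When $C_1=\R^n$, this is the usual notion of strong local minimizer, and we take $\Lambda=0$.

\begin{remark}
The dynamic in \cite{NZ2} contains a subdifferential $\partial\varphi$ in place of $N_C$. By \cite[Remark 2.1]{NZ2}, $\partial\varphi=\nabla\varPhi+N_C$ with $\nabla\varPhi$ Lipschitz, so this term can be absorbed in $a$. Measurable time dependence, which is allowed in \cite{NZ2}, cannot yield any regularity, as the cost $L=\|u-\phi(t)\|^2$ shows.
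\end{remark}

The letter $K$ denotes constants that may change from line to line and depend only on $\Omega$, the $\psi_i$, $c$, $M$, $\|k\|_{L^1([0,1])}$ and an upper bound for $M_g+\Lambda$. In particular, they do not depend on $T$, $C_0$ or $\delta$. We shall use the following facts.
\begin{itemize}
\item By (H3) and compactness, there is $\rho>0$ such that $C+2\rho\bar B\subset\Omega$ and
\begin{equation}\label{indep}
\Big\|\sum_{i\in I}\beta_i\nabla\psi_i(x)\Big\|\ge2\rho\sum_{i\in I}|\beta_i|
\end{equation}
for all real $\beta_i$, whenever $d(x,C)\le\rho$ and $\psi_i(x)\ge-2\rho$ for all $i\in I$.
\item The cone $N_C(x)$ is generated by the active gradients. Hence an arc $x$ in $C$ solves the inclusion in $(D)$ if and only if
\begin{equation}\label{dyn}
\dot x=f(t,x,u)-\sum_i\xi_i\nabla\psi_i(x),\qquad \xi_i\ge0,\qquad \xi_i\psi_i(x)=0\quad\text{a.e.},
\end{equation}
for a measurable function $\xi$. This function is unique, and we call it the {\it reaction}. For a.e.\ $t$, the velocity $\dot x(t)$ is orthogonal to the active gradients. Therefore $\|\dot x\|\le M$ and, by \eqref{indep}, $\|\xi\|\le K$. The reaction of $(\bx,\bu)$ is denoted by $\bxi$.
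\item Each control and each initial point in $C$ produce a solution. This is classical \cite{ET}, and it also follows from the approximation used in Lemma \ref{pmp}. We have $\<\nabla\psi_i(x),y-x\>\le K\|y-x\|^2$ for $x,y\in C$ and $i\in I(x)$. Thus, by Gronwall's lemma, two solutions $(x,u)$ and $(y,u')$ satisfy
\begin{equation}\label{gron}
\|x(t)-y(t)\|\le K\Big(\|x(s)-y(s)\|+\int_s^t\|u-u'\|\Big),\qquad s\le t.
\end{equation}
\item We define
$$H(t,x,p):=\max_{u\in U}\{\<p,f(t,x,u)\>-L(t,x,u)\}.$$
By (H1) the maximizer is unique, and we denote it by $\hat u(t,x,p)$. The function $H(t,x,\cdot)$ is convex and differentiable, with gradient $f(t,x,\hat u(t,x,p))$.
\end{itemize}

\subsection{Statement of the main results}
We first record a standard existence result, which reduces the solvability of $(P)$ in a space of regular controls to a question of regularity.

\begin{proposition}[Existence of optimal solutions]\label{exist}
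Assume \textnormal{(H1)-(H4)} and $C_1=\R^n$. Then $(P)$ has an optimal solution, and the infimum of $\J$ over smooth controls equals its minimum over $\mathscr{U}$.
\end{proposition}

\begin{proof}
Along a minimizing sequence, we may assume that $x_j\to x$ uniformly and that $(u_j,\xi_j)\to(u,\xi)$ weakly* in $L^\infty$. Since $U$ is convex and $f$ is affine in $u$, the limit satisfies $u\in\mathscr U$ and \eqref{dyn}. The convexity of $L$ in $u$ gives $\J(x,u)\le\liminf\J(x_j,u_j)$. Finally, mollification yields smooth $U$-valued controls converging to $u$ in $L^1$, and their costs converge by \eqref{gron}.
\end{proof}

\begin{theorem}[Sobolev regularity up to jumps]\label{reg}
Assume \textnormal{(H1)-(H4)}, and let $(\bx,\bu)$ be a calm local minimizer for $(P)$. Then there exist $u_{\rm ac}\in\W^{1,q}(T;\R^m)$ and an at most countable set $\Sigma\subset(t_0,t_1)$ such that, after a modification of $\bu$ on a null set,
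$$\bu(t)=u_{\rm ac}(t)+\sum_{\tau\in\Sigma,\ \tau\le t}\big(\bu(\tau+)-\bu(\tau-)\big),\qquad\forall t\in T.$$
Moreover, for every interval $S\subset T$,
\begin{equation}\label{apriori}
\|\dot u_{\rm ac}\|_{L^q(S)}\le K\|k\|_{L^r(S)}^{1/2}\qquad\text{and}\qquad\sum_{\tau\in\Sigma}\|\bu(\tau+)-\bu(\tau-)\|\le K.
\end{equation}
\end{theorem}

From now on, $\bu$ stands for this representative. We say that $C$ is {\it nonobtuse} at $x$ if $\<\nabla\psi_i(x),\nabla\psi_j(x)\>\le0$ for all distinct $i,j\in I(x)$. This holds whenever at most one constraint is active. It also holds for boxes, and for the ordering constraints $x_i+\ell_i\le x_{i+1}$ of a crowd in a corridor.

\begin{theorem}[Description of the jumps]\label{jumps}
Under the hypotheses of Theorem \ref{reg}, let $\tau\in(t_0,t_1)$. Then $D^+\bx(\tau)$ exists, and the following hold.
\begin{enumerate}[$(i)$]
\item {\bf (Continuity)} If $I(\bx(\cdot))$ is constant near $\tau$, or if $\bxi=0$ a.e.\ near $\tau$, then $\bu$ is continuous at $\tau$.
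\item {\bf (The take-off condition)} Suppose that $C$ is nonobtuse at $\bx(\tau)$. Then $\bu$ jumps at $\tau$ if and only if
$$\<\nabla\psi_i(\bx(\tau)),D^+\bx(\tau)\><0\quad\text{for some } i\in I(\bx(\tau)).$$
In this case $i$ can be chosen so that, in addition, $\limsup_{h\downarrow0}\frac1h\int_{\tau-h}^\tau\bxi_i>0$.
\item {\bf (The reflection law)} Suppose that $I(\bx(\tau))=\{i\}$ and that $\bu$ jumps at $\tau$. Set $\nn:=\nabla\psi_i(\bx(\tau))$ and $\alpha^\pm:=\<\nn,f(\tau,\bx(\tau),\bu(\tau\pm))\>$. Then $\alpha^+<0<\alpha^-$, and on some interval $(\tau-\e,\tau)$ we have $\psi_i(\bx)=0$ and $\bxi_i>0$ a.e. There is a vector $\pi$ orthogonal to $\nn$ such that
$$\bu(\tau-)=\hat u(\tau,\bx(\tau),\pi),\qquad \bu(\tau+)=\hat u(\tau,\bx(\tau),\pi+s\nn),$$
where $s$ is the unique negative solution of
$$H(\tau,\bx(\tau),\pi+s\nn)=H(\tau,\bx(\tau),\pi).$$
If moreover $L=\frac12\|u\|^2+\ell(t,x)$ and $\bu(\tau\pm)\in\inte U$, then $\alpha^+=-\alpha^-$.
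\end{enumerate}
\end{theorem}

Thus, when $C$ is nonobtuse everywhere, $\bu$ belongs to $\W^{1,q}$ if and only if all departures of $\bx$ from the faces of $C$ during $(t_0,t_1)$ are tangential. For quadratic costs with constant coefficients, the reversal of the normal velocity is familiar from the large deviations of reflected Brownian motion, see \cite{ADH}.

To decide from the data whether jumps can occur, we use two notions. Let $(t,x)\in(0,1)\times C$.
\begin{itemize}
\item It is a {\it leaning point} if there exist $u_*\in U$ and a vector $d$, orthogonal to $\nabla\psi_i(x)$ for all $i\in I(x)$, such that $f(t,x,u_*)\in d+N_C(x)$ and
$$L(t,x,u_*)<L(t,x,u)\quad\text{for every } u\in U \text{ with } f(t,x,u)=d.$$
In words, the tangential velocity $d$ is strictly cheaper with the help of the reaction than without it, or is impossible without it.
\item It is an {\it inward point} if some $u\in U$ satisfies $\<\nabla\psi_i(x),f(t,x,u)\><0$ for all $i\in I(x)$.
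\end{itemize}
The {\it inward pointing condition} (IP) requires every point of $(0,1)\times C$ to be an inward point.

\begin{theorem}[Solvability in Sobolev controls]\label{crit}
Assume \textnormal{(H1)-(H3)}, and assume that $N=1$ or that \textnormal{(IP)} holds. Then the following are equivalent.
\begin{enumerate}[$(a)$]
\item No point is both a leaning point and an inward point.
\item For all endpoint data, every calm local minimizer has its control in $\W^{1,q}$.
\item For all endpoint data with $C_1=\R^n$, the problem $(P)$ restricted to $\W^{1,q}$-controls has an optimal solution.
\item For all endpoint data with $C_1=\R^n$, the problem $(P)$ restricted to continuous controls has an optimal solution.
\end{enumerate}
Under \textnormal{(IP)}, they are also equivalent to:
\begin{enumerate}
\item[$(e)$] For all endpoint data with $C_1=\R^n$, every optimal solution of $(P)$ has zero reaction.
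\end{enumerate}
The implication $(d)\Rightarrow(a)$ holds under \textnormal{(H1)-(H3)} alone.
\end{theorem}

\begin{remark}
We mention two special cases and one consequence of \eqref{apriori}.
\begin{enumerate}[$(1)$]
\item Let $f=a(t,x)+u$, $L=\frac12\|u\|^2+\ell(t,x)$ and $U=R\bar B$ with $R>\|a\|_\infty$, so that (IP) holds. If $f(t,x,u_*)=d+\eta$ with $d$ tangential and $\eta\in N_C(x)$, then $\|u_*\|^2=\|d-a\|^2+\|\eta\|^2-2\<a,\eta\>$. Hence $(a)$ holds if and only if $\<a(t,x),\nabla\psi_i(x)\>\le0$ for all $t$, $x\in C$ and $i\in I(x)$. Such models are regular when they have no drift, and any outward drift produces jumps for some endpoint data.
\item If $N=1$ and $G\tran\nabla\psi_1=0$ on the boundary of $C$, then $(a)$ holds. Indeed, $\<\nabla\psi_1,a\>$ is positive at a leaning point and negative at an inward point of the boundary.
\item Nonexistence is stable under perturbation of $g$. Let $C_1=\R^n$, and let $g_j\to g$ uniformly with a common Lipschitz constant. If each $g_j$ admits a continuous optimal control, these controls are equicontinuous by \eqref{apriori} with $r=1$. A uniform cluster point is then a continuous optimal control for $g$.
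\end{enumerate}
\end{remark}

\section{Proof of the main results}\label{proofs}

The proof has four steps. In the first three, $(\bx,\bu)$ is a calm local minimizer. After adding $\Lambda\,d(\cdot,C_1)$ to $g$, we may assume there that $C_1=\R^n$.

\subsection*{Step 1: Approximating problems and multipliers}
Maximum principles with an adjoint vector of bounded variation are proved in \cite{BBR,CZ} under a diagonal dominance condition on the active gradients. We need one under (H3), with uniform bounds and a continuous Hamiltonian, so we give a proof adapted to our convex setting. It combines the exponential penalization of \cite{pinho} with a convex body of the kind used by Dupuis and Ishii \cite{DI} for the Skorokhod problem. We include the construction of this body to keep track of the constants.

\begin{lemma}\label{body}
Let $R\ge\rho$ and $I\subset\{1,\dots,N\}$. Let $b_i\in R\bar B$, $i\in I$, satisfy $\|\sum\beta_ib_i\|\ge\rho\sum|\beta_i|$ for all real $\beta_i$. There exist a nonempty compact convex set $Z\subset\bar B$, and $\e_*>0$ depending only on $\rho$, $R$ and $N$, with the following property. If $y\in\R^n$ and $z$ maximizes $\<y,\cdot\>$ over $Z$, then
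$$\<y,b_i\>\<z,b_i\>\ge\e_*|\<y,b_i\>|,\qquad\forall i\in I.$$
\end{lemma}

\begin{proof}
Put $\e_0:=0$ and $\e_j:=(\rho/4R)^{N+1-j}$ for $1\le j\le N$. For $J\subset I$, let $P_J$ be the orthogonal projection onto $\{b_j:j\in J\}^\perp$, and define
$$Z:=\{z:\|P_Jz\|^2\le1-\e_{|J|}^2\ \text{for all } J\subset I\}.$$
The choice $J=\emptyset$ gives $Z\subset\bar B$. Suppose that the constraint indexed by $J$ is active at $z\in Z$, and let $j:=|J|$ and $i\in I\setminus J$. Since $\|P_Jb_i\|\ge\rho$,
$$\e_{j+1}^2-\e_j^2\le\|P_Jz\|^2-\|P_{J\cup\{i\}}z\|^2=\frac{\<P_Jz,b_i\>^2}{\|P_Jb_i\|^2}\le\frac{\<P_Jz,b_i\>^2}{\rho^2}.$$
Thus $|\<P_Jz,b_i\>|\ge\frac34\rho\e_{j+1}$. On the other hand $\|z-P_Jz\|\le\e_j$, so $|\<z-P_Jz,b_i\>|\le\frac14\rho\e_{j+1}$. Therefore $\<z,b_i\>$ has the sign of $\<P_Jz,b_i\>$, and its modulus is at least $\e_*:=\rho\e_1/2$.

Now let $z$ maximize $\<y,\cdot\>$ over $Z$. As $0$ is a Slater point, $y$ is a nonnegative combination of vectors $P_Jz$ with $J$ active at $z$. If $\<y,b_i\>\ne0$, then $\<P_Jz,b_i\>$ is nonzero and has the same sign for one such $J$. This $J$ does not contain $i$, and the conclusion follows.
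\end{proof}

\begin{lemma}\label{pmp}
There exist $p\in BV(T;\R^n)$, $w\in L^\infty(T;\R^n)$ and finite signed measures $\nu_1,\dots,\nu_N$ on $T$, without atoms at $t_0$ and $t_1$, such that:
\begin{enumerate}[$(i)$]
\item {\bf (The adjoint equation)} Each $\nu_i$ is supported in $\{t:\psi_i(\bx(t))=0\}$, and
$$p(s)-p(t)=\int_t^sw+\sum_i\int_{(t,s]}\nabla\psi_i(\bx)\,d\nu_i\qquad\text{for } t<s;$$
\item {\bf (The complementary slackness condition)} $\bxi_i\<p,\nabla\psi_i(\bx)\>=0$ a.e., for each $i$;
\item {\bf (The maximization condition)} $\bu(t)=\hat u(t,\bx(t),p(t))$ a.e.;
\item {\bf (The continuity of the Hamiltonian)} For all $t\in(t_0,t_1)$,
$$H(t,\bx(t),p(t-))=H(t,\bx(t),p(t+));$$
\item {\bf (The uniform bound)} $\|p\|_\infty+\|w\|_\infty+\sum_i|\nu_i|(T)\le K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Extend $f$ and $L$ by their values at $t=0$ and $t=1$ outside $[0,1]$, extend $k$ by $1$, and extend $\bx$ by its endpoint values outside $T$. Put $\tilde L:=L+\|x-\bx(t)\|^2$. For large $\gamma$, a superscript $\gamma$ denotes mollification in all variables except $u$, with a nonnegative kernel of radius $\gamma^{-2}$. This preserves (H1). On $C+\rho\bar B$ we have
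$$|\psi_i^\gamma-\psi_i|+\|\nabla\psi_i^\gamma-\nabla\psi_i\|\le K\gamma^{-2},$$
so \eqref{indep} holds for the $\psi_i^\gamma$ with both occurrences of $2\rho$ replaced by $\rho$. The Hessians of the $\psi_i^\gamma$ and the state derivatives of $f^\gamma$, $\tilde L^\gamma$ and $g^\gamma$ are bounded by $K$. The time derivatives of $f^\gamma$ and $\tilde L^\gamma$ are bounded by $Kk^\gamma$, where $k^\gamma$ is a mollification of $k$.

\smallskip
{\it The approximating dynamic.} Consider
$$(D_\gamma)\qquad\dot x=f^\gamma(t,x,u)-\eta,\qquad\eta:=\sum_i\xi_i\nabla\psi_i^\gamma(x),\qquad\xi_i:=e^{\gamma\psi_i^\gamma(x)},\qquad x(t_0)\in C_0.$$
The function $X:=\sum_i\xi_i$ satisfies $X(t_0)\le K$ and
$$\dot X=\gamma\<\eta,f^\gamma-\eta\>\le\gamma\|\eta\|(M-\|\eta\|).$$
As long as $d(x,C)\le\rho$, inequality \eqref{indep} gives $\|\eta\|\ge\rho X-K$, because $\xi_i\le1$ when $\psi_i^\gamma(x)<-\rho$. Hence $X\le K$, and so $\psi_i(x)\le K/\gamma$ for all $i$. For large $\gamma$ this excludes $d(x,C)=\rho$. Thus the solutions of $(D_\gamma)$ exist on $T$, are $K$-Lipschitz, and satisfy $0\le\xi_i\le K$.

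Consequently, any sequence of solutions with $\gamma\to\infty$ has a subsequence along which the states converge uniformly to an arc $x$ in $C$, while the controls and the $\xi_i$ converge weakly*. The limit of $\xi_i$ vanishes where $\psi_i(x)<0$, so the limit satisfies \eqref{dyn}.

\smallskip
{\it The approximating problem.} Let $(P_\gamma)$ be the problem of minimizing
$$g^\gamma(x(t_0),x(t_1))+\int_T\tilde L^\gamma(t,x,u)\,dt$$
over the solutions of $(D_\gamma)$ with $\|x-\bx\|_\infty\le\delta$. By the above and \eqref{gron}, the solution of $(D_\gamma)$ with data $(\bx(t_0),\bu)$ tends uniformly to $\bx$. So $(P_\gamma)$ is feasible for large $\gamma$, and it has an optimal solution $(x_\gamma,u_\gamma)$ by the argument of Proposition \ref{exist}. Any cluster point $(x,u)$ of these solutions solves $(D)$ and satisfies
$$\|x-\bx\|_\infty\le\delta,\qquad\J(x,u)+\int_T\|x-\bx\|^2\le\J(\bx,\bu).$$
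By \eqref{calm}, $x=\bx$ and $\J(\bx,u)=\J(\bx,\bu)$. Since $(\bx,\frac12(u+\bu))$ also solves $(D)$, strong convexity forces $u=\bu$. Hence $x_\gamma\to\bx$ uniformly, and $u_\gamma\to\bu$ and $\xi_{\gamma,i}:=e^{\gamma\psi_i^\gamma(x_\gamma)}\to\bxi_i$ weakly*.

The constraint $\|x-\bx\|_\infty\le\delta$ is therefore inactive for large $\gamma$. We apply the classical maximum principle \cite{vinter}, with fixed initial point $x_\gamma(t_0)$ and free final point. It yields an arc $p_\gamma$ with $\|p_\gamma(t_1)\|\le K$ such that $u_\gamma(t)$ maximizes $\<p_\gamma,f^\gamma\>-\tilde L^\gamma$ over $U$ for a.e.\ $t$, and
\begin{equation}\label{adjg}
\dot p_\gamma=w_\gamma+\sum_i\beta_{\gamma,i}\,\nn_{\gamma,i},\qquad\nn_{\gamma,i}:=\nabla\psi_i^\gamma(x_\gamma),\qquad\beta_{\gamma,i}:=\gamma\,\xi_{\gamma,i}\<p_\gamma,\nn_{\gamma,i}\>,
\end{equation}
where $w_\gamma:=\nabla_x\tilde L^\gamma-(D_xf^\gamma)\tran p_\gamma+\sum_i\xi_{\gamma,i}\nabla^2\psi_i^\gamma\,p_\gamma$. Moreover, the maximized Hamiltonian along $(x_\gamma,p_\gamma)$,
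$$h_\gamma:=\max_{u\in U}\{\<p_\gamma,f^\gamma\>-\tilde L^\gamma\}-\frac1\gamma\sum_i\beta_{\gamma,i},$$
is absolutely continuous, with $\dot h_\gamma=\<p_\gamma,\partial_tf^\gamma\>-\partial_t\tilde L^\gamma$.

By \eqref{adjg}, $\<p_\gamma,\dot p_\gamma\>\ge-K(1+\|p_\gamma\|^2)$. Gronwall's lemma, applied backward from $t_1$, gives $\|p_\gamma\|_\infty+\|w_\gamma\|_\infty\le K$. It follows that $|\dot h_\gamma|\le Kk^\gamma$, so the $h_\gamma$ are equicontinuous.

\smallskip
{\it The variation of the adjoint arcs.} We claim that
\begin{equation}\label{bv}
\int_T\sum_i|\beta_{\gamma,i}|\le K.
\end{equation}
We omit the subscript $\gamma$ while proving this. Consider an interval $[s,s+l]\subset T$, and put $I:=\{i:\psi_i^\gamma(x(s))\ge-\rho\}$. If $l$ is below a constant independent of $\gamma$, then $\psi_i^\gamma(x)\le-\rho/2$ on this interval for $i\notin I$, and hence $|\beta_i|\le K$ for these indices.

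For $i\in I$, let $b_i:=\nn_i(s)$ and choose $e_i$ with $\<e_i,b_j\>=\delta_{ij}$ and $\|e_i\|\le1/\rho$. The arc
$$y:=p+\sum_{i\in I}\<p,\nn_i-b_i\>e_i$$
satisfies $\|y\|\le K$ and $\<y,b_i\>=\<p,\nn_i\>$ for $i\in I$. Since the $\nn_i$ are $K$-Lipschitz,
$$\Big\|\dot y-\sum_{i\in I}\beta_ib_i\Big\|\le K+Kl\sum_{i\in I}|\beta_i|.$$
Let $V$ be the support function of the set $Z$ of Lemma \ref{body}, and let $z\in Z$ maximize $\<y(t),\cdot\>$. The nonnegative function $V(y(\cdot))-\<z,y(\cdot)\>$ vanishes at $t$, so $\frac d{dt}V(y(t))=\<z,\dot y(t)\>$ for a.e.\ $t$. As $\beta_i$ has the sign of $\<y,b_i\>$, Lemma \ref{body} gives
$$\frac d{dt}V(y)\ge(\e_*-Kl)\sum_{i\in I}|\beta_i|-K.$$
We take $Kl\le\e_*/2$ and integrate. A bounded number of such intervals covers $T$, which proves \eqref{bv}.

\smallskip
{\it Passage to the limit.} By \eqref{bv} and Helly's theorem, along a subsequence, $p_\gamma\to p$ pointwise, $w_\gamma\to w$ weakly* in $L^\infty$, and $\beta_{\gamma,i}\,dt\to\nu_i$ weakly* as measures. On compact subsets of $\{\psi_i(\bx)<0\}$, the $\beta_{\gamma,i}$ tend uniformly to $0$. We discard the atoms of the $\nu_i$ at $t_0$ and $t_1$, and change $p$ on a countable set to make it right continuous, and left continuous at $t_1$. This gives $(i)$ and $(v)$.

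By \eqref{bv}, $\int_T\xi_{\gamma,i}|\<p_\gamma,\nn_{\gamma,i}\>|\le K/\gamma$. The first factor of the integrand converges weakly* and the second converges in $L^1$, so $(ii)$ holds. For a.e.\ $t$, every cluster point of $u_\gamma(t)$ is a maximizer in the definition of $H(t,\bx(t),p(t))$. Thus $u_\gamma\to\hat u(\cdot,\bx,p)$ a.e., which proves $(iii)$. Finally, the equicontinuous functions $h_\gamma$ converge in $L^1$ to $H(\cdot,\bx,p)$. This function therefore agrees a.e.\ with a continuous one, and $(iv)$ follows.
\end{proof}

\subsection*{Step 2: Proof of Theorem \ref{reg}}
Let $u=\hat u(t,x,p)$ and $u'=\hat u(s,y,p')$. By (H1), the function maximized in $H(t,x,p)$ is smaller at $u'$ than at $u$ by at least $\frac c2\|u-u'\|^2$, and the symmetric statement holds for $H(s,y,p')$. We add these two inequalities, as is usual in the regularity theory for state constraints, and use (H2):
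\begin{equation}\label{mono}
c\|u-u'\|^2\le\<p-p',f(t,x,u)-f(t,x,u')\>+M(1+\|p'\|)\varDelta\,\|u-u'\|.
\end{equation}
We take $\bu(t):=\hat u(t,\bx(t),p(t))$ for {\it all} $t\in T$, and define
$$v(t):=f(t,\bx(t),\bu(t)),\qquad\nn_i(t):=\nabla\psi_i(\bx(t)),$$
$$\mu:=k\,dt+\sum_i|\nu_i|,\qquad\theta(t):=\mu([t_0,t]).$$
Note that $\mu(T)\le K$. For $s,t\in T$ and any function $\phi$, write $[\phi]:=\phi(s)-\phi(t)$. Then $|s-t|\le|[\kappa]|\le|[\theta]|$. Lemma \ref{pmp}, \eqref{mono} and (H2) give, in turn,
\begin{gather}
\|[p]\|+\|[\bu]\|+\|[v]\|\le K|[\theta]|,\label{lip}\\
c\|[\bu]\|^2\le\<[p],[v]\>+K|[\kappa]|\,|[\theta]|.\label{two}
\end{gather}
In particular, $\bu$ is right continuous and has bounded variation, and its distributional derivative satisfies $|D\bu|\le K\mu$. The next lemma is the heart of the proof. It replaces one factor $[\theta]$ by $[\kappa]$ in the square of \eqref{lip}.

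\begin{lemma}\label{key}
For every $t\in T$ outside a countable set, there are points $s\ne t$ arbitrarily close to $t$ such that
$$\|\bu(s)-\bu(t)\|^2\le K\,|\kappa(s)-\kappa(t)|\,|\theta(s)-\theta(t)|.$$
\end{lemma}

\begin{proof}
For $I\subset\{1,\dots,N\}$, let $E_I$ be the set of times $t\in(t_0,t_1)$ that are not atoms of $\mu$ and are nonisolated points of $\{s:I(\bx(s))=I\}$. A subset of $\R$ has at most countably many isolated points, so the sets $E_I$ cover $T$ up to a countable set.

We first show that, for every $t\in E_I$,
\begin{equation}\label{dec}
v(t)=d(t)+\sum_{i\in I}\zeta_i(t)\nn_i(t),\qquad\<d(t),\nn_i(t)\>=0,\qquad\zeta_i(t)\<p(t),\nn_i(t)\>=0\quad(i\in I).
\end{equation}
Take $s_j\to t$ with $s_j\ne t$ and $I(\bx(s_j))=I$. For large $j$, the constraints outside $I$ are inactive between $t$ and $s_j$. Along a subsequence, the mean value of $\bxi_i$ between $t$ and $s_j$ tends to a number $\zeta_i(t)$. By \eqref{lip}, $v$ and $p$ are continuous at $t$. Averaging \eqref{dyn}, we find
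$$\frac{\bx(s_j)-\bx(t)}{s_j-t}\longrightarrow v(t)-\sum_{i\in I}\zeta_i(t)\nn_i(t)=:d(t).$$
For $i\in I$ we have $\psi_i(\bx(s_j))=\psi_i(\bx(t))=0$, so $d(t)$ is orthogonal to $\nn_i(t)$. Averaging Lemma \ref{pmp}$(ii)$ gives the last identity in \eqref{dec}.

The vector $\zeta(t)$ is obtained by applying to $(\<v(t),\nn_i(t)\>)_{i\in I}$ the inverse of the Gram matrix of $(\nn_i(t))_{i\in I}$. Hence \eqref{indep} and \eqref{lip} imply, for $s,t\in E_I$,
\begin{equation}\label{zd}
\|\zeta(t)\|+\|d(t)\|\le K,\qquad\|[\zeta]\|+\|[d]\|\le K|[\theta]|.
\end{equation}

Next we split $E_I$ into the finitely many sets
$$E_{I,J}:=\{t\in E_I:\zeta_i(t)\ne0\ \text{exactly for } i\in J\},\qquad J\subset I.$$
Discarding another countable set, we may assume that $t$ is a nonisolated point of some $E_{I,J}$. Let $s\in E_{I,J}$ be so close to $t$ that the constraints outside $I$ are inactive between them. We estimate separately the tangential and normal parts of $\<[p],[v]\>$.

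By Lemma \ref{pmp}$(i)$ and $(v)$,
$$[p]=\sum_{i\in I}\lambda_i\nn_i(t)+e,\qquad|\lambda_i|\le|[\theta]|,\qquad\|e\|\le K|s-t|.$$
By \eqref{dec}, $\<\nn_i(t),[d]\>=-\<[\nn_i],d(s)\>$ for $i\in I$. Since $\|[\nn_i]\|\le K|s-t|$, we get from \eqref{zd} that
\begin{equation}\label{tan}
|\<[p],[d]\>|\le K|s-t|\,|[\theta]|.
\end{equation}
For $j\in J$, \eqref{dec} shows that $\<p,\nn_j\>$ vanishes at both $s$ and $t$. So $\<[p],\nn_j(t)\>=-\<p(s),[\nn_j]\>$. As $[v-d]=\sum_{j\in J}\big([\zeta_j]\nn_j(t)+\zeta_j(s)[\nn_j]\big)$, we obtain
\begin{equation}\label{nor}
|\<[p],[v-d]\>|=\Big|\sum_{j\in J}\big\<\zeta_j(s)[p]-[\zeta_j]p(s),[\nn_j]\big\>\Big|\le K|s-t|\,|[\theta]|.
\end{equation}
The lemma follows from \eqref{two}, \eqref{tan} and \eqref{nor}.
\end{proof}

Let $u'$ and $\kappa'$ be the densities of $D\bu$ and of $k\,dt$ with respect to $\mu$. On the line, Lebesgue's differentiation theorem holds for every finite measure, along arbitrary intervals that contain the point and shrink to it. So, for $\mu$-a.e.\ $t$ that is not an atom,
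$$\frac{[\bu]}{[\theta]}\to u'(t)\quad\text{and}\quad\frac{[\kappa]}{[\theta]}\to\kappa'(t)\qquad\text{as } s\to t.$$
Dividing the inequality of Lemma \ref{key} by $[\theta]^2$, we conclude that
\begin{equation}\label{dens}
\|u'\|^2\le K\kappa'\qquad\mu\text{-a.e.\ outside the atoms of }\mu.
\end{equation}
Write $\mu=\dot\theta\,dt+\mu_c+\mu_a$, with $\mu_c$ singular and atomless and $\mu_a$ purely atomic. We have $\kappa'=0$ $\mu_c$-a.e., and so $u'=0$ $\mu_c$-a.e.\ by \eqref{dens}. Therefore
$$D\bu=u'\dot\theta\,dt+u'\mu_a.$$
This is the announced decomposition, with $\dot u_{\rm ac}=u'\dot\theta$. The norms of the jumps sum to at most $K\mu_a(T)\le K$. Since $k=\kappa'\dot\theta$ a.e., \eqref{dens} also yields
$$\|\dot u_{\rm ac}(t)\|^2\le K\,k(t)\,\dot\theta(t)\quad\text{a.e.}$$
Finally $\frac1q=\frac1{2r}+\frac12$, and H\"older's inequality gives $\|\dot u_{\rm ac}\|_{L^q(S)}\le K\|k\|_{L^r(S)}^{1/2}\mu(T)^{1/2}$. This proves Theorem \ref{reg}.

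\subsection*{Step 3: Proof of Theorem \ref{jumps}}
We begin with two lemmas on the dynamic frozen at a point $(\tau,x_*)\in[0,1]\times C$. We use the notation
$$I:=I(x_*),\qquad\nn_i:=\nabla\psi_i(x_*),\qquad Q:=\{y:\<\nn_i,y\>\le0\ \text{for all } i\in I\},$$
$$f_*:=f(\tau,x_*,\cdot),\qquad L_*:=L(\tau,x_*,\cdot).$$
Note that $Q^\circ=N_C(x_*)$.

\begin{lemma}\label{blow}
Let $S=[s_0,s_1]$. Along a sequence $h\downarrow0$, let $(x_h,u_h)$ solve the inclusion in $(D)$ on $\tau+hS\subset[0,1]$, and put $y_h(s):=(x_h(\tau+hs)-x_*)/h$. Assume that $y_h(s_0)\to y_0$ and that $u_h(\tau+h\,\cdot)\to u$ in $L^1(S)$. Then $y_h$ converges uniformly to the unique solution of
\begin{equation}\label{frozen}
\dot y\in f_*(u)-N_Q(y),\qquad y(s_0)=y_0,
\end{equation}
and $\frac1h\int_{\tau+hS}L(t,x_h,u_h)\,dt\to\int_SL_*(u)\,ds$.
\end{lemma}

\begin{proof}
The $y_h$ are $M$-Lipschitz and bounded, so $x_h=x_*+O(h)$. For small $h$ only the constraints in $I$ can be active, and $\psi_i(x_h)/h=\<\nn_i,y_h\>+O(h)$ for $i\in I$. Along a subsequence, $y_h\to y$ uniformly and the reactions, read at the times $\tau+hs$, converge weakly* to some $\xi\ge0$. Then $y$ lies in $Q$, we have $\xi_i=0$ a.e.\ where $\<\nn_i,y\><0$, and $\dot y=f_*(u)-\sum_{i\in I}\xi_i\nn_i$. So $y$ solves \eqref{frozen}. The solution is unique because $N_Q$ is monotone, and hence the whole sequence converges. The last assertion follows from (H2).
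\end{proof}

The second lemma is known, see \cite{CV} for the least element property and \cite{KR} for the role of nonobtuse polyhedra. We include its short proof.

\begin{lemma}\label{nonob}
Let $v\in\R^n$ and $y_0\in Q$. If $y_0=0$, or if $C$ is nonobtuse at $x_*$, then the solution of $\dot y\in v-N_Q(y)$, $y(0)=y_0$, is $y(s)=\Pi_Q(y_0+sv)$. In the nonobtuse case we also have $-Q\subset Q^\circ+\{\nn_i:i\in I\}^\perp$.
\end{lemma}

\begin{proof}
For $y_0=0$, it suffices to note that $v-\Pi_Qv\in N_Q(s\Pi_Qv)$ for $s\ge0$. In the nonobtuse case we have the implication
\begin{equation}\label{mmat}
\Big\<\nn_i,\sum_jc_j\nn_j\Big\>\le0\ \text{ for all } i \text{ with } c_i>0\quad\Longrightarrow\quad c_i\le0\ \text{ for all } i.
\end{equation}
Indeed, $b:=\sum_{c_i>0}c_i\nn_i$ satisfies $0\ge\<b,\sum_jc_j\nn_j\>\ge\|b\|^2$, and the $\nn_i$ are independent. Applying \eqref{mmat} to the component of an element of $Q$ in the span of the $\nn_i$ proves the last assertion of the lemma.

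Write $\Pi_Qz=z-\sum_i\lambda_i(z)\nn_i$, where $\lambda_i(z)\ge0$ and $\lambda_i(z)\<\nn_i,\Pi_Qz\>=0$. If $\lambda'\ge0$ and $z-\sum_i\lambda_i'\nn_i\in Q$, then \eqref{mmat} with $c=\lambda(z)-\lambda'$ gives $\lambda(z)\le\lambda'$ componentwise. This minimality implies that each $\lambda_i$ is convex. The function $s\mapsto\lambda_i(y_0+sv)$ is thus convex, nonnegative and zero at $s=0$, hence nondecreasing for $s\ge0$. It is Lipschitz, and it vanishes wherever $\<\nn_i,\Pi_Q(y_0+sv)\><0$. So $\Pi_Q(y_0+sv)$ solves the inclusion.
\end{proof}

Now fix $\tau\in(t_0,t_1)$, and let $x_*:=\bx(\tau)$, $u^\pm:=\bu(\tau\pm)$ and $v^\pm:=f_*(u^\pm)$. By Lemmas \ref{blow} and \ref{nonob} with $S=[0,1]$, the right derivative $D^+\bx(\tau)$ exists and equals
$$d^+:=\Pi_Qv^+=v^+-\eta^+,\qquad\eta^+\in Q^\circ,\qquad\<\eta^+,d^+\>=0.$$
Choose a sequence $h\downarrow0$ along which $\frac1h\int_{\tau-h}^\tau\bxi_i\to\lambda_i^-$ for $i\in I$, and put $\eta^-:=\sum_i\lambda_i^-\nn_i\in Q^\circ$. Then
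$$\frac{\bx(\tau-h)-x_*}h\longrightarrow y_0:=\eta^--v^-\in Q.$$
Let $u^0:=\frac12(u^-+u^+)$, and let $\tilde y$ solve \eqref{frozen} on $[-1,1]$ with the constant control $u^0$ and $\tilde y(-1)=y_0$. We claim that
\begin{equation}\label{aver}
\tilde y(1)=d^+\quad\Longrightarrow\quad u^-=u^+.
\end{equation}
To see this, replace $\bu$ by $u^0$ on $[\tau-h,\tau+h]$, and let $(x_h,u_h)$ be the resulting solution of $(D)$ starting at $\bx(t_0)$. If $\tilde y(1)=d^+$, Lemma \ref{blow} gives $x_h(\tau+h)=\bx(\tau+h)+o(h)$. By \eqref{gron}, $x_h=\bx+o(h)$ uniformly on $[\tau+h,t_1]$. Therefore
$$\J(x_h,u_h)-\J(\bx,\bu)=h\big(2L_*(u^0)-L_*(u^-)-L_*(u^+)\big)+o(h)\le-\frac c4h\|u^+-u^-\|^2+o(h).$$
Since $x_h\to\bx$ uniformly, \eqref{calm} proves the claim.

\smallskip
{\it Proof of $(i)$.} If the active set is constant near $\tau$, then $y_0$ and $d^+$ are orthogonal to all the $\nn_i$. If $\bxi=0$ near $\tau$, then $\eta^-=\eta^+=0$. In both cases, the segment from $y_0$ to $d^+$ lies in $Q$ and is orthogonal to $\eta^-+\eta^+$. Traversed at constant speed over $[-1,1]$, it has velocity
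$$\tfrac12(d^+-y_0)=f_*(u^0)-\tfrac12(\eta^-+\eta^+).$$
So it coincides with $\tilde y$, and \eqref{aver} applies.

\smallskip
{\it Proof of $(ii)$.} By Lemma \ref{nonob},
$$\tilde y(1)=\Pi_Q(y_0+v^-+v^+)=\Pi_Q(d^++\eta^-+\eta^+),$$
which equals $d^+$ if $\<\eta^-,d^+\>=0$. Hence, by \eqref{aver}, a jump implies $\<\eta^-,d^+\><0$. This means that $\lambda_i^->0$ and $\<\nn_i,d^+\><0$ for some $i\in I$.

Conversely, suppose that $u^-=u^+$. Then $v^+=\eta^--y_0$ belongs to $Q^\circ+\{\nn_i:i\in I\}^\perp$ by Lemma \ref{nonob}. So $d^+=\Pi_Qv^+$ is orthogonal to all the $\nn_i$.

\smallskip
{\it Proof of $(iii)$.} By the proof of $(ii)$, $\lambda_i^->0$ and $\<\nn,d^+\><0$. Thus $d^+=v^+$ and $\alpha^+<0$, while $\alpha^-=\lambda_i^-\|\nn\|^2-\<\nn,y_0\>>0$.

On a left neighborhood of $\tau$, the other constraints are inactive and $\alpha(t):=\<\nabla\psi_i(\bx(t)),v(t)\>$ is positive. There, the derivative of $\psi_i(\bx)$ equals $\alpha$ a.e.\ off the face and $0$ a.e.\ on it, so $\psi_i(\bx)$ is nondecreasing. As $\lambda_i^->0$, this neighborhood contains a contact time before $\tau$. From that time until $\tau$, we have $\psi_i(\bx)=0$ and $\bxi_i=\alpha/\|\nabla\psi_i(\bx)\|^2>0$ a.e.

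Lemma \ref{pmp}$(ii)$ now shows that $\pi:=p(\tau-)$ is orthogonal to $\nn$. By Lemma \ref{pmp}$(i)$, $p(\tau+)=\pi+s\nn$ with $s:=\nu_i(\{\tau\})$. The formulas for $u^\pm$ follow from the continuity of $\hat u$. By \eqref{mono},
$$0<c\|u^+-u^-\|^2\le s(\alpha^+-\alpha^-),$$
so $s<0$. The convex function $\phi(\sigma):=H(\tau,x_*,\pi+\sigma\nn)$ satisfies $\phi(s)=\phi(0)$ by Lemma \ref{pmp}$(iv)$. A second negative solution would make $\phi$ constant on an interval ending at $0$, which contradicts $\phi'(0)=\alpha^->0$.

In the quadratic case with $u^\pm\in\inte U$, we have $u^\pm=G\tran p(\tau\pm)$ with $G=G(\tau,x_*)$. Then $\alpha^+=\alpha^-+s\|G\tran\nn\|^2$, and
$$0=\phi(s)-\phi(0)=s\alpha^-+\tfrac12s^2\|G\tran\nn\|^2=\tfrac12s(\alpha^-+\alpha^+).$$
This completes the proof of Theorem \ref{jumps}.

\subsection*{Step 4: Proof of Theorem \ref{crit}}
The implications $(b)\Rightarrow(c)\Rightarrow(d)$ follow from Proposition \ref{exist}. The implication $(e)\Rightarrow(c)$ follows from Proposition \ref{exist} and Theorems \ref{reg} and \ref{jumps}$(i)$.

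\smallskip
{\it Under \textnormal{(IP)}, $(a)$ implies $(b)$ and $(e)$.} In this case there is no leaning point. Let $(\bx,\bu)$ be a calm local minimizer, and let $A:=\{t:\bxi(t)\ne0\}$. For a.e.\ $t\in A$, the velocity $\dot\bx(t)$ is orthogonal to the active gradients, and $f(t,\bx(t),\bu(t))-\dot\bx(t)$ is a nonzero element of $N_C(\bx(t))$. Since $(t,\bx(t))$ is not a leaning point, there is $u(t)\in U$ with
$$f(t,\bx(t),u(t))=\dot\bx(t),\qquad L(t,\bx(t),u(t))\le L(t,\bx(t),\bu(t)).$$
In particular $u(t)\ne\bu(t)$. By Filippov's selection theorem \cite[Theorem 2.3.13]{vinter}, $u$ can be chosen measurable, and we put $u:=\bu$ outside $A$. The pair $(\bx,\frac12(u+\bu))$ is admissible, and by strong convexity its cost is below $\J(\bx,\bu)$ unless $A$ is null. So $\bxi=0$ a.e. This gives $(e)$, and it gives $(b)$ by Theorems \ref{reg} and \ref{jumps}$(i)$.

\smallskip
{\it For $N=1$, $(a)$ implies $(b)$.} Suppose that the control of a calm local minimizer jumps at $\tau$. By Theorem \ref{jumps}$(i)$ the constraint is active at $\tau$, so Theorem \ref{jumps}$(iii)$ applies. We keep the notation of its proof. Since $\alpha^+<0$, the point $(\tau,x_*)$ is an inward point.

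Put $d:=v^--\alpha^-\nn/\|\nn\|^2$. Then $d$ is orthogonal to $\nn$, and $f_*(u^-)\in d+N_C(x_*)$. If $f_*(u)=d$, then $u\ne u^-$ and $\<\pi,f_*(u)\>=\<\pi,f_*(u^-)\>$. As $u^-$ is the unique maximizer for $\pi$, we get $L_*(u)>L_*(u^-)$. So $(\tau,x_*)$ is also a leaning point, contrary to $(a)$. Hence there is no jump, and Theorem \ref{reg} gives $(b)$.

\smallskip
{\it $(d)$ implies $(a)$.} Let $(\tau,x_*)$ be a leaning point, with associated $d$ and $u_*$. Suppose that it is also an inward point, so that $f_*(u_{\rm in})\in\inte Q$ for some $u_{\rm in}\in U$. By compactness of $U$, there is $\omega>0$ such that
\begin{equation}\label{gap}
u\in U,\quad\|f_*(u)-d\|\le\omega\quad\Longrightarrow\quad L_*(u)\ge L_*(u_*)+2\omega.
\end{equation}
Choose $\e\in(0,1)$ so small that $2M\e\le\omega$ and that
$$y_1:=(1-\e)d+\e f_*(u_{\rm in})\in\inte Q$$
satisfies $\|y_1-d\|\le\omega/2$. Then choose $\varrho\in(0,\omega/2]$ with $y_1+\varrho\bar B\subset\inte Q$, and put $R:=(2M+\omega)/\varrho$. For small $h>0$, consider the endpoint data
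$$T=[\tau,\tau+h],\qquad C_0=\{x_*\},\qquad C_1=\R^n,\qquad g(x_0,x_1)=R\,\|x_1-x_*-hy_1\|,$$
and let $V_h$ be the minimum value of $(P)$. We show that, for all small $h$, no optimal control is continuous. By Proposition \ref{exist}, this contradicts $(d)$.

First use $u_*$ for a time $(1-\e)h$, and $u_{\rm in}$ afterwards. The corresponding solution of \eqref{frozen} starts at $0$, moves with velocity $d$ and then with velocity $f_*(u_{\rm in})$, and ends at $y_1$. By Lemma \ref{blow},
\begin{equation}\label{upper}
\limsup_{h\downarrow0}\frac{V_h}h\le(1-\e)L_*(u_*)+\e L_*(u_{\rm in})\le L_*(u_*)+\omega.
\end{equation}

Now suppose that continuous optimal controls $u_h$ exist along a sequence $h\downarrow0$. The Lipschitz constant of $g$ does not depend on $h$, and (H2) holds with $r=1$. So \eqref{apriori} bounds the oscillation of $u_h$ by $K\big(\int_\tau^{\tau+h}k\big)^{1/2}$, which tends to $0$. Along a subsequence, $u_h(\tau+h\,\cdot)$ therefore converges uniformly to a {\it constant} $u\in U$. Lemmas \ref{blow} and \ref{nonob} and inequality \eqref{upper} give
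$$L_*(u)+R\,\|\Pi_Qf_*(u)-y_1\|\le L_*(u_*)+\omega.$$
Hence $\|\Pi_Qf_*(u)-y_1\|\le\varrho$. So $\Pi_Qf_*(u)$ is interior to $Q$, and thus equals $f_*(u)$. We have obtained $\|f_*(u)-d\|\le\omega$ and $L_*(u)\le L_*(u_*)+\omega$, which contradicts \eqref{gap}. This argument used neither $N=1$ nor (IP). The proof of Theorem \ref{crit} is complete.

\section{Examples}\label{examples}

In all the examples, $T=[0,1]$ and the final state is free. An interval $[c_1,c_2]$ is described by the single function $\psi(x)=(x-c_1)(x-c_2)$.

\begin{example}[A linear-quadratic problem with no $\W^{1,2}$ solution]
Take
$$C=[-5,0],\quad C_0=\{0\},\quad U=[-3,3],\quad f=1+u,\quad L=\tfrac12u^2,\quad g=2(x(1)+1)^2.$$
No trajectory reaches $-5$. If $\tau$ is the last time at which $x=0$, then $x(1)=\int_\tau^1(1+u)$. Using $\frac12u^2=\frac12(u+2)^2-2(1+u)$, we get
$$\J(x,u)=\frac32+\frac12\int_0^\tau u^2+\frac12\int_\tau^1(u+2)^2+2\Big(x(1)+\frac12\Big)^2.$$
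So the only optimal control equals $0$ on $[0,\frac12)$ and $-2$ on $[\frac12,1]$. The perturbation jumps from $1$ to $-1$, as the reflection law predicts. The infimum $\frac32$ over $\W^{1,2}$-controls is not attained, and no minimizing sequence has derivatives bounded in $L^2$.
\end{example}

\begin{example}[Infinitely many jumps with $\mathsf{C}^\infty$ data]
Take
$$C=[-2,0],\quad C_0=\{0\},\quad U=[-1,1],\quad f=a(t)+b(t)u,\quad L=\tfrac12u^2+\ell(t)x,\quad g=0.$$
Choose disjoint closed intervals $T_1,T_2,\dots$ in $(0,1)$, ordered from left to right and tending to $1$. Divide $T_j$ into three consecutive intervals $T_j^1$, $T_j^2$, $T_j^3$, and let $\tau_j$ and $e_j$ be the midpoint and the right endpoint of $T_j^1$. The functions $a$, $b$ and $\ell$ vanish except as follows.
\begin{itemize}
\item On $T_j^2$, $\ell$ is a smooth nonnegative bump with integral $\lambda_j>0$.
\item On $T_j^1$, $b$ is a smooth bump that is positive in the interior, and $a(t)=\lambda_jb(t)^2(\frac12+\tau_j-t)$.
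\item On $T_j^3$, $a$ is a smooth nonnegative bump with integral $\int_{T_j^1}(|a|+b)$.
\end{itemize}
If the amplitudes are small and decrease fast enough, these functions are $\mathsf{C}^\infty$ on $[0,1]$, with $|a|+b\le1$ and $\lambda_j\le1$. Whatever the control, the state never reaches $-2$ and is back at $0$ at the end of each $T_j$. On $T_j^2$ it is constant, with value
$$x(e_j)=\min_{\tau\in T_j^1}\int_\tau^{e_j}(a+bu).$$
The problem therefore splits into the independent minimizations of $\frac12\int_{T_j^1}u^2+\lambda_j\int_\tau^{e_j}(a+bu)$ over $(\tau,u)$. For fixed $\tau$, the best control is $0$ before $\tau$ and $-\lambda_jb$ after $\tau$. The resulting value is $\lambda_j^2\int_\tau^{e_j}b(t)^2(\tau_j-t)\,dt$, which is smallest only at $\tau=\tau_j$. So the unique optimal control jumps at every $\tau_j$.
\end{example}

\begin{example}[The exponent $q$ is sharp]\label{exsharp}
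Let $\sigma\colon[0,1]\to[0,1]$ be absolutely continuous and nondecreasing, with $\sigma(0)=0$. Take
$$C=[0,3],\quad C_0=\{0\},\quad U=[-1,1],\quad f=t^2\sigma(t)-tu,\quad L=\tfrac12u^2,\quad g=x(1).$$
No trajectory reaches $3$, so $\dot x\ge f$. Since $x\ge0$, an integration by parts gives $x(1)\ge\int_0^1\sigma\dot x\ge\int_0^1\sigma f$. Hence
$$\J(x,u)\ge\frac12\int_0^1t^2\sigma^2+\frac12\int_0^1(u-t\sigma)^2,$$
with equality for $\bu=t\sigma$ and $\bx=0$. So $\bu$ is the unique optimal control, and it has no jump.

For $1<r\le\infty$ with conjugate exponent $r'$, put $A_j:=4^{jr'}$. For $r=1$, put $A_j:=2^{j^2}$. Let $\dot\sigma:=A_j$ on $[2^{-j},2^{-j}+j^{-2}A_j^{-1}]$ for $j\ge2$, and $\dot\sigma:=0$ elsewhere. Then $\sigma(1)=\sum_{j\ge2}j^{-2}<1$. If $r=\infty$, we have $t^2\dot\sigma\le4$. If $r<\infty$, we have $\int_0^1(t^2\dot\sigma)^r\le4^r\sum j^{-2}$. So (H2) holds with the exponent $r$. On the other hand, for every $s>q$,
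$$\int_0^1|\dot\bu|^s\ge\sum_{j\ge2}j^{-2}\,2^{-js}A_j^{s-1}=\infty.$$
Indeed, for $r>1$ the condition $s>q$ is equivalent to $2r'(s-1)>s$, and for $r=1$ the divergence is clear. In particular, Lipschitz data give no exponent above $2$, and no finite $r$ guarantees $\W^{1,2}$ regularity between the jumps.
\end{example}

\begin{example}[The take-off condition fails at obtuse corners]
Take
$$C=\{x\in\R^2:x_2\le0,\ x_1+x_2\le0,\ \|x\|^2\le25\},\qquad C_0=\{(-1,0)\},$$
$$U=[0,2],\qquad f=(u,1),\qquad L=\tfrac12(u-2)^2.$$
The perturbation points outward on both straight faces, so every trajectory remains on their union, and it never reaches the circle. Almost everywhere, $\dot x_1=u$ where $x_1<0$, $\dot x_1=\frac12(u-1)$ where $x_1>0$, and $\dot x_1=0$ and $u\le1$ where $x_1=0$.

For $g=0$, the optimal control is the constant $2$. It has no jump, although the state leaves the face $x_2=0$ with positive normal speed at $t=\frac12$.

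Now let $g=3|x_1(1)|$. Put $Y(s):=(\sqrt3-2)s$ for $s\le0$ and $Y(s):=-2s$ for $s\ge0$. A direct computation gives, almost everywhere,
$$L-\frac12-\frac d{dt}Y(x_1)=\begin{cases}\frac12(u-\sqrt3)^2&\text{where } x_1<0,\\[2pt] \frac12(1-u)(3-u)&\text{where } x_1=0,\\[2pt] \frac12(u-1)^2&\text{where } x_1>0,\end{cases}$$
and these three expressions are nonnegative. Moreover $3|s|+Y(s)\ge|s|$. Hence $\J\ge\frac12-Y(-1)$, with equality only for the control equal to $\sqrt3$ on $[0,1/\sqrt3)$ and to $1$ afterwards. This control jumps when the state reaches the corner, although the state then stays there. So both implications in Theorem \ref{jumps}$(ii)$ need the nonobtuse hypothesis, while Theorem \ref{reg} holds at all transversal corners.
\end{example}

\end{document}
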